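\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Poi}{Poi}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\dm}{d_{\max}}
\newcommand{\sO}{\mathsf O}
\newcommand{\sL}{\mathsf L}
\newcommand{\sR}{\mathsf R}

\begin{document}
\title{On the Minimax Sample Complexity of Estimating the Average Mixing Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how long a single trajectory must be to estimate the average mixing time within the threshold band $\xi(1\pm\epsilon)$ with confidence $1-\delta$. For chains with mixing time at most $T$ and effective support at most $J$, the answer at every fixed $\xi\le1/4$ is of exact order
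\[
\frac{T}{(\xi\epsilon)^2}\left(\frac{J}{\log\big(e+J/\log(1/\delta)\big)}+\log\frac1\delta\right),
\]
unless $T$ is doubly exponential in $\sqrt J$. This raises the best known converse and lowers the best known achievability bound. As $\xi\to0$, our two bounds differ by at most a factor of order $\log^3(1/\xi)$. They agree up to universal constants when $\epsilon\le\xi$ and $J\ge\log(1/\delta)/\xi$.
\end{abstract}

\section{Introduction}

Consider an ergodic Markov kernel $P$ on a countable set, with stationary law $\pi$. Its worst-case and average distances to stationarity are
\[
\dm(t):=\sup_x\|P^t(x,\cdot)-\pi\|_{\TV},\qquad
\beta(t):=\sum_x\pi(x)\|P^t(x,\cdot)-\pi\|_{\TV}.
\]
They define the mixing time $\tmix:=\min\{t\ge1:\dm(t)\le1/4\}$ and the average mixing time $\tmix^\sharp(\xi):=\min\{t\ge1:\beta(t)\le\xi\}$. An estimate of the latter counts as correct if it falls in
\[
I_P(\xi,\epsilon):=\big[\tmix^\sharp(\xi(1+\epsilon)),\ \tmix^\sharp(\xi(1-\epsilon))\big].
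\]
The size of the problem is measured by the effective support of the pair laws $Q^{(s)}(x,y):=\pi(x)P^s(x,y)$:
\[
\mathcal J^{(s)}_\infty:=\Big(\sum_{x,y}\sqrt{Q^{(s)}(x,y)}\Big)^2,\qquad
\mathcal J_{\infty,\rm env}:=\sup_{1\le s\le \tmix^\sharp(\xi(1-\epsilon))}\mathcal J_\infty^{(s)}.
\]
Let $m^\star=m^\star(T,J,\xi,\epsilon,\delta)$ be the least length of a stationary trajectory from which some estimator is correct with probability at least $1-\delta$, for every $P$ with $\tmix\le T$ and $\mathcal J_{\infty,\rm env}\le J$. Throughout,
\[
\eta:=\xi\epsilon,\qquad \Lambda:=\log\frac1\delta,\qquad
\Phi(J,\Lambda):=\frac{J}{\log(e+J/\Lambda)}+\Lambda .
\]

\citet{WA} proved that $\widetilde O(T\eta^{-2}\max\{J,\log(T/\delta)\})$ observations suffice. \citet{JE} gave two converses. The first has order $T\Lambda/\eta^2$, and its chains have effective support exponential in $T$. The second has order
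\begin{equation}\label{eq:old}
\frac{T}{\epsilon^2}\max\Big\{\frac{J}{\log J},\Lambda\Big\},
\qquad\text{for }\xi=\frac1{20}\text{ and }\epsilon\lesssim\frac1{\log J}.
\end{equation}
They asked for an effective-support converse that is uniform in $(\xi,\epsilon)$, and for the logarithmic gaps to be closed.

Our first result is a single converse for all $\xi,\epsilon,\delta\le1/4$ and all $T,J$ above universal constants:
\begin{equation}\label{eq:lower}
m^\star\ \ge\ \frac{c}{\log^3(1/\xi)}\cdot\frac{T}{(\xi\epsilon)^2}\,\Phi(J,\Lambda).
\end{equation}
Thus the factors $T$, $J$ and $(\xi\epsilon)^{-2}$ do multiply. The bound improves on \eqref{eq:old} even at $\xi=1/20$. It allows constant $\epsilon$, and it shows that support and confidence together can cost more than their maximum. For instance, at $\Lambda=J/\log J$ it exceeds \eqref{eq:old} by a factor of order $\log J/\log\log J$.

Our second result is an estimator showing that
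\begin{equation}\label{eq:upper}
m^\star\ \le\ C\,\frac{T}{(\xi\epsilon)^2}\,\Phi\big(J,\ \Lambda+\log\log(T/\xi)\big).
\end{equation}
The iterated logarithm is absorbed in the constant when it is at most $\max\{\Lambda,\sqrt J\}$. In that case \eqref{eq:lower} has the optimal dependence on $T$, $J$, $\epsilon$ and $\delta$, logarithms included. We remove the factor $\log^3(1/\xi)$ in two regimes, but not in general.

\section{Related Work}

The average mixing time comes from \citet{MS}, and the estimation problem from \citet{WA}. The closest work to ours is \citet{JE}, from which we take three ideas. The first is a shift register that forgets its past abruptly, for which they credit \citet{LT}. The second is a rare left-to-right transition carrying many parameters. The third is to place moment-matched priors at a kink of the $\beta$-mixing coefficient. We make the register lazy and sparse, so that its effective support is bounded, and use it to time the rare transition.

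Polynomial approximation and moment matching for non-smooth functionals go back to \citet{LNS} and \citet{CL}. Logarithmic savings for independent discrete samples were obtained by \citet{VV}, \citet{WY} and \citet{JHW}. The last of these estimates the $L_1$ distance by approximating on a data-dependent region, as we do. \citet{CJKL} treat tolerant testing. \citet{ADOS} and \citet{HO} obtain high confidence from the low sensitivity of polynomial estimators. Our estimator differs in using only two moments of each count, which makes it applicable to overlapping pairs from a dependent path.

For Markov chains, \citet{HJL} obtain a logarithmic saving for the entropy rate. Our reduction from a trajectory to a Poisson matrix is modelled on theirs.

\section{Definitions and notation}

State spaces are subsets of $\mathbb N$ and are not disclosed to the estimator, which may be randomised. The letters $c,C$ denote positive universal constants that may change from line to line, while $c_A,C_A$ may depend on $A$. For a signed measure, $\|\cdot\|$ is the total mass of its absolute value. We write $U_d$ for the uniform law on $[d]=\{1,\dots,d\}$.

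Both $\beta$ and $\dm$ are non-increasing. If $\tmix\le T$, then \citep[Chapter~4]{LP}
\begin{equation}\label{eq:decay}
\beta(t)\le\dm(t)\le2^{-\lfloor t/T\rfloor},\qquad \sum_{t\ge0}\dm(t)\le2T.
\end{equation}
If $\beta(s)\le\xi-\eta$, then $I_P\subset[1,s]$. If $\beta(s)>\xi+\eta$, then $I_P\subset(s,\infty)$. Comparing an estimate with $s$ therefore tests between these cases. By data processing, if the risk is at most $\delta\le1/4$ on one chain of each kind, their path laws satisfy
\begin{equation}\label{eq:twopoint}
\KL\big(\Prob_0^{(m)}\|\Prob_1^{(m)}\big)\ge(1-2\delta)\log\frac{1-\delta}{\delta}\ge c\Lambda .
\end{equation}
We also use that the divergence between Bernoulli laws with means $x$ and $y$ is at most $(x-y)^2/\{y(1-y)\}$.

\section{Formal results}

\begin{assumption}\label{asm}
$0<\xi,\epsilon,\delta\le1/4$, $T\ge T_0$ is an integer and $J\ge J_0$, where $T_0,J_0$ are sufficiently large universal constants.
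\end{assumption}

All our hard chains have the same form. A \emph{clock} is a finite ergodic chain $(Y_t)$, with stationary law $\varpi$, whose states are partitioned into regions $\sO$ (possibly empty), $\sL$ and $\sR$. A \emph{sojourn} is a maximal time interval spent in one region. A transition from $\sL$ to $\sR$ is a \emph{hand-over}, and the sojourn that it starts is \emph{inherited}.

Given a $d\times d$ stochastic matrix $K$, the chain $P_K$ on $\sO\cup\big((\sL\cup\sR)\times[d]\big)$ runs the clock and carries a label during each sojourn in $\sL$ or $\sR$. The label is constant within a sojourn. At a hand-over, the label $i$ is replaced by a draw from $K(i,\cdot)$. At any other entry into $\sL$ or $\sR$, the label is drawn afresh from $U_d$. We delete transient states, if there are any.

\subsection{Sparse-register chain}

Put $s:=4\lfloor T/12\rfloor$ and $k_0:=4\lceil108\log(1/\xi)\rceil$. Let
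\[
(k,q):=(s,1)\ \text{ if }s\le2k_0,\qquad (k,q):=\big(k_0,\,9k_0/(8s)\big)\ \text{ otherwise}.
\]
Fix $p\in\{k^{-5/2},1/(8k)\}$. The clock is a word in $\{0,\mathsf l,\mathsf r\}^k$. At each step it \emph{shifts} with probability $q$ and otherwise stays still. A shift drops the letter in cell $k$ and advances the others by one cell. It then fills cell $1$ with $\mathsf l$, $\mathsf r$ or $0$, with probabilities $p$, $p$ and $1-2p$. The regions are:
\begin{itemize}
\item $\sL$: words with exactly one $\mathsf l$, not in cell $k$, and no $\mathsf r$;
\item $\sR$: words with exactly one $\mathsf r$, not in cell $k$, and at most one $\mathsf l$;
\item $\sO$: all other words.
\end{itemize}

\begin{theorem}[Sparse register]\label{thm:register}
There is a universal $\xi_\star\in(0,1/400]$ such that the following hold under Assumption~\ref{asm} when $\xi\le\xi_\star$.
\begin{enumerate}
\item[(i)] $m^\star\ge cT\Lambda/\{\eta^2\log^3(1/\xi)\}$. If $J\ge\xi^{-C}$, then $m^\star\ge cT\Lambda/\eta^2$.
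\item[(ii)] If $\epsilon\ge\xi$ and $\Lambda\le cJ$, then
$m^\star\ge cTJ/\{\eta^2\log^3(1/\xi)\log(J/\Lambda)\}$.
\end{enumerate}
\end{theorem}

\subsection{Reset chain}

Here each region is a single state. At each step, with probability $q$, the clock is redrawn from the law $\varpi=(1-2\lambda,\lambda,\lambda)$ on $(\sO,\sL,\sR)$. Otherwise it stays still. We take $\lambda=200\xi$ if $\xi\le\xi_\star$, and $\lambda=1/2$ if $\xi>\xi_\star$. When $\lambda=1/2$ the state $\sO$ is absent, and we recover the rare-refresh dynamics of \citet{JE}.

\begin{theorem}[Reset chain]\label{thm:reset}
Let Assumption~\ref{asm} hold.
\begin{enumerate}
\item[(i)] If $\xi>\xi_\star$, then $m^\star\ge cT\Lambda/\eta^2$.
\item[(ii)] If $\Lambda\le cJ$, and either $\epsilon\le\xi$ or $\xi>\xi_\star$, then
$m^\star\ge cTJ/\{\eta^2\log(J/(\xi\Lambda))\}$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Uniform converse]\label{cor:lower}
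Under Assumption~\ref{asm}, the bound \eqref{eq:lower} holds. It holds without the factor $\log^3(1/\xi)$ if
\[
\text{(a)}\ \ \epsilon\le\xi\text{ and }J\ge\Lambda/\xi,\qquad\text{or}\qquad
\text{(b)}\ \ \xi^{-C}\le J\le\Lambda .
\]
\end{corollary}

\subsection{Matching achievability}

\begin{theorem}[Polynomial estimator]\label{thm:upper}
The bound \eqref{eq:upper} holds for all $0<\xi,\epsilon,\delta\le1/4$, all integers $T\ge1$ and all $J\ge1$. The estimator has the same guarantee under every initial distribution.
\end{theorem}

\begin{corollary}[Minimax rate]\label{cor:minimax}
Let Assumption~\ref{asm} hold, and suppose that $\log\log(T/\xi)\le\max\{\Lambda,\sqrt J\}$. Then
\[
\frac{c}{\log^3(1/\xi)}\ \le\ \frac{m^\star}{T(\xi\epsilon)^{-2}\,\Phi(J,\Lambda)}\ \le\ C .
\]
In regimes (a) and (b), the left side can be replaced by $c$.
\end{corollary}

\begin{remark}
For $\epsilon\ge\xi$, the chains used for \eqref{eq:lower} have at most $\xi^{-C}+C\sqrt J\log^2(1/\xi)$ states. Hence, once $D$ exceeds a fixed power of $1/\xi$, chains with at most $D$ states require $cTD^2/\{\eta^2\log D\,\log^7(1/\xi)\}$ observations. In this range the finite-state rate $\tmix D^2/\xi^2$ of \citet{WA} is therefore optimal up to logarithms at constant $\epsilon\le1/4$.
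\end{remark}

\section{Overview of techniques}

In the converses, the clock controls the scale of $\beta(s)$, and $K$ decides on which side of the band $\beta(s)$ lies. We first prove a bound for an arbitrary clock and then apply it to the two constructions. The lemmas and propositions of this section are proved in Appendix~\ref{app:proofs}.

\subsection{The $\beta$-mixing coefficient of a labelled clock}

Call a clock a \emph{$(T,\mu)$-clock} if the following conditions hold.
\begin{itemize}
\item Every $P_K$ has $\tmix\le T$.
\item In stationarity, a given step is a hand-over with probability at most $\mu/T$.
\item In stationarity, a given time lies in an inherited sojourn with probability at most $\mu$.
\end{itemize}
Fix a lag $s$. Let $\mathcal H$ be the event that time $0$ lies in a sojourn in $\sL$, and time $s$ lies in a sojourn inherited from it. For $y\in\sL$ and $y'\in\sR$, put
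\[
u_{yy'}:=\Prob(Y_0=y,Y_s=y')-\varpi(y)\varpi(y'),\qquad
v_{yy'}:=\Prob(Y_0=y,Y_s=y',\mathcal H),
\]
\[
w:=\Prob(\mathcal H)\le\mu,\qquad
\Gamma(x):=\sum_{y\in\sL,\,y'\in\sR}\big(u_{yy'}+v_{yy'}(x-1)\big)_+ .
\]
The function $\Gamma$ is convex and $w$-Lipschitz.

\begin{lemma}\label{lem:profile}
There is a number $b\ge0$, depending only on the clock, $s$ and $d$, such that for every $K$, with average row $\bar K$,
\[
\Big|\beta_{P_K}(s)-b-\frac1{d^2}\sum_{i,j}\Gamma(dK_{ij})\Big|\le2\mu\|\bar K-U_d\| .
\]
\end{lemma}

A \emph{background} is a matrix $a\in[0,2]^{d\times d}$ such that $a/d$ is doubly stochastic. For a random variable $Z\ge0$ of mean one, put
\[
B(Z):=b+\frac1{d^2}\sum_{i,j}\E\,\Gamma(a_{ij}Z).
\]

\begin{proposition}\label{prop:support}
Fix $A\ge1$, a $(T,\mu)$-clock, a lag and a background. Suppose that $|\sqrt Z-1|\le\theta\le A\min\{1,\eta/\mu\}$ and
\begin{equation}\label{eq:separation}
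B(1)\le\xi-\tfrac{21}{20}\eta,\qquad B(Z)\ge\xi+\tfrac{21}{20}\eta .
\end{equation}
If $\delta\le1/4$ and $\Lambda\le c_Ad^2$, then risk at most $\delta$ on all the chains $P_K$ requires
\[
m\ge c_A\frac{T\mu d^2}{\eta^2\log(d^2/\Lambda)} .
\]
\end{proposition}

Two features of the proof account for the gains over \eqref{eq:old}. The priors may multiply an entry of $K$ by a large factor, which removes the restriction on $\epsilon$. They also match only about $\log(d^2/\Lambda)$ moments, since the two mixtures need only overlap in a mass somewhat larger than $\delta$.

\subsection{Proof of Theorem~\ref{thm:register}}

After $k$ shifts the register has forgotten its initial word, but a label can outlive the word by one hand-over. Since non-zero letters are rare, the exponentially many words add little to the effective support.

\begin{lemma}\label{lem:register}
The sparse register is a $(T,\mu)$-clock with $\mu=12k^2p^2$. At lag $s$,
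\[
w\ge\mu/900,\qquad b+\Gamma(1)\le\xi^3,\qquad \sup_x|\Gamma(x)-w(x-1)_+|\le2\xi^3 .
\]
Every $P_K$ has at most $3^k+k^2d$ states. If $p=k^{-5/2}$, then $\mathcal J_\infty^{(t)}\le Cd^2$ for all $t$.
\end{lemma}

Since $4\le k\le2k_0$, both values of $p$ give $w\ge c/\log^3(1/\xi)$. Choose $\xi_\star\le1/400$ so that $w\ge100\xi$ whenever $\xi\le\xi_\star$.

\emph{Part (i).} Take $d=2$, and let $K$ have entries $(1+\rho)/2$ on the diagonal and $(1-\rho)/2$ off it. Then $\bar K=U_2$, so Lemma~\ref{lem:profile} gives
\[
f(\rho):=\beta_{P_K}(s)=b+\tfrac12\{\Gamma(1+\rho)+\Gamma(1-\rho)\}.
\]
This function is convex on $[0,1]$, with $f(0)\le\xi^3$ and $f(\rho)\ge w\rho/2-2\xi^3$. Hence $f(\rho_0)=\xi-\eta$ for some $0<\rho_0\le4\xi/w$. Beyond $\rho_0$ the slope of $f$ is at least $\{f(\rho_0)-f(0)\}/\rho_0\ge w/8$. Therefore $\rho_1:=\rho_0+24\eta/w\le1/10$ satisfies $f(\rho_1)\ge\xi+2\eta$.

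The two chains share their stationary law and differ only at hand-overs. Their path divergence is thus at most $2m(\mu/T)(\rho_1-\rho_0)^2$, and \eqref{eq:twopoint} gives $m\ge cT\mu\Lambda/\eta^2$. For $p=k^{-5/2}$ we have $\mu=12k^{-3}$ and $\mathcal J_{\infty,\rm env}\le J_0$. For $p=1/(8k)$ we have $\mu=3/16$ and $\mathcal J_{\infty,\rm env}\le(3^k+2k^2)^2\le\xi^{-C}$. These are the two claims.

\emph{Part (ii).} Take $p=k^{-5/2}$ and a multiple $d$ of four with $cJ\le d^2\le J$, small enough that Lemma~\ref{lem:register} gives $\mathcal J_{\infty,\rm env}\le J$. Put $\rho=4(\xi-2\eta)/w$ and $\theta=16\eta/w$; both lie in $(0,1]$. Let $a_{ij}$ equal $1,\,1+\rho,\,1,\,1-\rho$ according as $i+j\equiv0,1,2,3\pmod4$. Let $Z=1\pm\theta$ with equal probabilities.

The average of $(a_{ij}-1)_+$ is $\rho/4$. Multiplication by $Z$ raises the expected value of this hinge by $\theta/2$ on the half of the entries that equal $1$. By Jensen's inequality it does not lower it elsewhere. Thus
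\[
B(1)\le\xi-2\eta+3\xi^3,\qquad B(Z)\ge\xi+2\eta-2\xi^3 .
\]
As $\epsilon\ge\xi$, we have $\xi^3\le\eta/400$, so \eqref{eq:separation} holds. Proposition~\ref{prop:support} applies with $A=14400$ and $\mu=12k^{-3}$, and proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:reset}}

\emph{Part (i).} Take $\lambda=1/2$, $d=1$ and $s=\lfloor T/2\rfloor$. This two-state chain has $\beta(t)=\dm(t)=(1-q)^t/2$. Choose $q_0,q_1$ so that $\beta(s)$ equals $\xi-\eta$ and $\xi+3\eta/2$ respectively. In both cases $2\beta(s)\in[\xi_\star,11/16]$, so $\dm(2s)\le1/4$. The formula $q=1-(2\beta(s))^{1/s}$ gives $q_1\ge c/s$ and $|q_0-q_1|\le C\eta/s$. The path divergence is at most $Cm\eta^2/s$, and \eqref{eq:twopoint} finishes the proof.

\emph{Part (ii).} The reset clock has a single kink, so no approximation error competes with a small $\eta$. Moreover, reducing $\lambda$ lets us increase $d$ at no cost in effective support. Put $s=\lfloor T/32\rfloor$.

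\begin{lemma}\label{lem:reset}
Let $d\ge200$. There is a choice of $q$ for which the reset clock is a $(T,\mu)$-clock with $\mu=C\lambda^2$, and at lag $s$
\[
b=\xi-\tfrac{21}{20}\eta,\qquad w\ge c\mu,\qquad \Gamma(x)=w(x-\tau)_+\ \text{ for some }\tau\in[1,2].
\]
Moreover $w\ge9\xi^2$ if $\xi\le\xi_\star$, and $w\ge0.6\,\xi$ if $\xi>\xi_\star$. Every $P_K$ has effective support at most $C(1+\lambda d)^2$ at all lags.
\end{lemma}

Choose an even $d\ge200$ with $cJ\le\lambda^2d^2\le J$, small enough that $\mathcal J_{\infty,\rm env}\le J$.

Suppose first that $w\ge9\eta$. Let $a_{ij}$ be $\tau$ or $2-\tau$ according to the parity of $i+j$. Let $Z=1\pm\theta$ with equal probabilities, where $\theta=9\eta/w$. Then $B(1)=b$ and $B(Z)\ge b+w\theta/4=b+2.25\,\eta$.

Suppose next that $w<9\eta$. This is impossible when $\epsilon\le\xi\le\xi_\star$. Hence $\xi>\xi_\star$, so $w\ge0.6\,\xi\ge2.4\,\eta$. Take $a\equiv1$ and $\theta=4$. Let $Z$ equal $20$ with probability $1/20$, and $0$ otherwise. Then $B(1)=b$ and $B(Z)\ge b+0.9\,w\ge b+2.16\,\eta$. Here $\eta/\mu>w/(9\mu)\ge c$.

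In both cases Proposition~\ref{prop:support} applies with a universal $A$. Finally, $\mu d^2\ge cJ$, and $\lambda\ge\xi$ gives $\log(d^2/\Lambda)\le2\log(J/(\xi\Lambda))$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

We estimate the overlap of $Q^{(s)}$ and $Q^{(g)}$ for a long lag $g$, and then search for the crossing time by bisection. Three ingredients are needed. The first is a variance bound that does not grow with the lag.

\begin{lemma}\label{lem:variance}
For a stationary chain with $\tmix\le T$, and all $s,n\ge1$ and $x,y$,
\[
\Var\Big(\frac1n\sum_{t=1}^n\mathbf 1\{X_t=x,X_{t+s}=y\}\Big)\le\frac{24T}{n}\,Q^{(s)}(x,y).
\]
\end{lemma}

The second is an estimator of $\min\{q,r\}$ whose bias has a known sign. The sign matters because bisection may visit lags beyond $\tmix^\sharp(\xi-\eta)$, where the effective support is not controlled.

\begin{proposition}\label{prop:overlap}
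For each integer $\ell\ge3$ there are $N\le C\ell$ and $F:[0,\infty)^N\times[0,\infty)^N\to\mathbb R$ with the following properties. The function $F$ is $C^\ell$-Lipschitz in each coordinate, and $F(0,\cdot)=0$. If $U,V$ are independent vectors, each with i.i.d.\ nonnegative entries, such that $\Var U_1\le\E U_1=q$ and $\Var V_1\le\E V_1=r$, then
\[
0\le\E F(U,V)-\min\{q,r\}\le C\sqrt q/\ell .
\]
\end{proposition}

The third is a standard bounded-differences inequality \citep[cf.][]{Paulin}.

\begin{lemma}\label{lem:concentration}
Consider independent segments of a chain with $\tmix\le T$, whose lengths are multiples of $T$ and sum to $m_0$. If $f$ changes by at most $\Delta$ when one observation is changed, then $\Prob(f-\E f\ge x)\le\exp\{-2x^2/(9m_0T\Delta^2)\}$ for $x>0$.
\end{lemma}

\emph{Segments.} Write $I_P=[s_-,s_+]$ and $\Lambda'=\Lambda+\log\log(T/\xi)$. For a degree $\ell$ chosen below and a large universal $C_1$, set
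\[
H=\big\lceil\log_2\big(T\lceil\log_2(2/\xi)\rceil\big)\big\rceil,\qquad
g=2T\Big\lceil\log_2\frac{4N}{\eta\delta}\Big\rceil,
\]
\[
n=T\Big\lceil\frac{C_1}{\eta^2}\Big(\frac J{\ell^2}+C_1^\ell\Lambda'\Big)\Big\rceil .
\]
Then $s_+\le2^H\le g\le n$ and $\log(4H/\delta)\le C\Lambda'$. Extract $2N$ segments of length $n+g$, discarding $g$ observations before each. Whatever the initial law, their joint law is within total variation $2N\dm(g)\le\delta/2$ of that of independent stationary segments. It suffices to achieve risk $\delta/2$ for the latter.

\emph{One lag.} Fix $s\le g$ and put $\nu=24T/n$. For a pair of states $z$ and $i\le N$, let $\nu U_i(z)$ be the relative frequency of $z$ among the first $n$ pairs at lag $s$ in segment $i$. Define $\nu V_i(z)$ in the same way from the pairs at lag $g$ in segment $N+i$. Set
\[
\widehat\beta(s):=1-\nu\sum_zF\big(U(z),V(z)\big).
\]
Only observed pairs contribute, and the bound $|F(u,v)|\le C^\ell\sum_iu_i$ permits taking expectations termwise. By Lemma~\ref{lem:variance}, Proposition~\ref{prop:overlap} applies with $q=Q^{(s)}(z)/\nu$ and $r=Q^{(g)}(z)/\nu$. Hence
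\[
0\le\|Q^{(s)}-Q^{(g)}\|_{\TV}-\E\widehat\beta(s)\le\frac C\ell\sqrt{\nu\mathcal J_\infty^{(s)}} .
\]
The total variation on the left is within $\beta(g)\le\eta/4$ of $\beta(s)$. The right side is at most $\eta/4$ when $s\le s_+$. Consequently
\[
\E\widehat\beta(s)>\xi+\eta/2\ \text{ for }s<s_-,\qquad
\E\widehat\beta(s)\le\xi-\eta/2\ \text{ for }s_+\le s\le g .
\]
Changing one observation alters at most two pairs, and so alters $\widehat\beta(s)$ by at most $4C^\ell/n$. Apply Lemma~\ref{lem:concentration} to $\pm\widehat\beta(s)$ with $m_0\le4Nn$. At each of the above lags, $\widehat\beta(s)$ lies on the wrong side of $\xi$ with probability at most $\exp\{-n\eta^2/(C^\ell T)\}\le\delta/(4H)$.

\emph{Bisection.} Start from $(0,2^H]$. At the midpoint $s$ of the current interval, keep the left half if $\widehat\beta(s)\le\xi$, and the right half otherwise. Output the last remaining integer. If it is not in $I_P$, consider the first step at which the interval ceases to meet $I_P$. Either the interval contained $s_-$ and a wrong decision was made at a midpoint $s<s_-$, or it contained $s_+$ and a wrong decision was made at a midpoint $s\ge s_+$. At most $2H$ dyadic intervals of length at least two contain $s_-$ or $s_+$. The risk is therefore at most $\delta/2$.

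\emph{Degree.} The length used is $2N(n+2g)\le CT\eta^{-2}\{J/\ell+(2C_1)^\ell\Lambda'\}$. Take $\ell=\max\{3,\lfloor\log(J/\Lambda')/(2\log(2C_1))\rfloor\}$. Then $\ell\ge c\log(e+J/\Lambda')$ and $(2C_1)^\ell\Lambda'\le C\Lambda'+\sqrt{J\Lambda'}\le C\Phi(J,\Lambda')$. This proves \eqref{eq:upper}. \qed

\subsection{Combining the bounds}

If $\Lambda>cJ$, then $\Phi(J,\Lambda)\le C\Lambda$, and parts (i) of Theorems~\ref{thm:register} and~\ref{thm:reset} give \eqref{eq:lower}. They also give regime (b), in which $\Phi(J,\Lambda)\le2\Lambda$.

If $\Lambda\le cJ$, then $\Phi(J,\Lambda)\le CJ/\log(J/\Lambda)$. Parts (ii) together cover every $(\xi,\epsilon)$. They give \eqref{eq:lower} because $\log(J/(\xi\Lambda))\le2\log(1/\xi)\log(J/\Lambda)$.

In regime (a) we have $\log(J/(\xi\Lambda))\le2\log(J/\Lambda)$, so Theorem~\ref{thm:reset}(ii) suffices if $\Lambda\le cJ$. Otherwise $\xi\ge\Lambda/J>c$, and the factor $\log^3(1/\xi)$ is bounded. This proves Corollary~\ref{cor:lower}.

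Finally, $\Phi(J,\cdot)$ is increasing, $\Phi(J,2x)\le2\Phi(J,x)$, and $\Phi(J,\sqrt J)\le C\Phi(J,1)$. Under the hypothesis of Corollary~\ref{cor:minimax} these give $\Phi(J,\Lambda')\le C\Phi(J,\Lambda)$, which proves that corollary. \qed

\section{Discussion}

Two factors remain unresolved. We do not know whether any power of $\log(1/\xi)$ belongs in the minimax rate outside regimes (a) and (b). Nor do we know whether the term $\log\log(T/\xi)$, which pays for the search over lags, can be dropped. Our estimator uses the bounds $T$ and $J$, and adapting to them is a further problem. The rate for ergodic chains with no bound on $\tmix$, also raised by \citet{JE}, is not addressed here.

\appendix

\section{Proofs of Lemmas and Propositions}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
Condition on a two-sided stationary clock path. A label has law $\bar K$ in an inherited sojourn, and law $U_d$ otherwise. The labels at times $0$ and $s$ coincide if these times share a sojourn. They have joint law $K_{ij}/d$ on $\mathcal H$, and are independent in all other cases.

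Form $\pi'$ from $\pi$ by replacing $\bar K$ with $U_d$. Form $Q'$ from $Q^{(s)}$ by the same replacement outside $\mathcal H$. Both $\|Q'-Q^{(s)}\|$ and $\|\pi'\otimes\pi'-\pi\otimes\pi\|$ are at most $2\mu\|\bar K-U_d\|$. So $\beta_{P_K}(s)$ is within $2\mu\|\bar K-U_d\|$ of $\sum(Q'-\pi'\otimes\pi')_+$. For $y\in\sL$ and $y'\in\sR$, the entry of $Q'-\pi'\otimes\pi'$ at $((y,i),(y',j))$ is $d^{-2}\{u_{yy'}+v_{yy'}(dK_{ij}-1)\}$. No other entry depends on $K$. Let $b$ be the sum of the positive parts of those other entries.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:support}]
Put $\ell=\lceil\log_2(10d^2/\Lambda)\rceil\le\log_2(20d^2)$. We choose a small $\gamma=\gamma(A)$ below. After that we take the constant in $\Lambda\le c_Ad^2$ small, which makes $d$, $\ell$ and $d^2/(\Lambda\ell^4)$ as large as needed.

\emph{Step 1: priors.} Take $\nu_0,\nu_1$, $h=\theta\ell/\gamma$ and $I$ from Lemma~\ref{lem:moments}. Under prior $\iota\in\{0,1\}$, draw the $Z_{ij}$ independently from $\nu_\iota$ and put $W_{ij}=a_{ij}Z_{ij}$. Obtain $K$ by normalising the rows of $W$, making any zero row uniform. Let
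\[
D:=\frac1{d^2}\Big(\sum_i\Big|\sum_jW_{ij}-d\Big|+\sum_j\Big|\sum_iW_{ij}-d\Big|\Big).
\]
Since $\sum_j|dK_{ij}-W_{ij}|=|\sum_jW_{ij}-d|$, both $d^{-2}\sum_{i,j}|dK_{ij}-W_{ij}|$ and $\|\bar K-U_d\|$ are at most $D$. By Lemma~\ref{lem:profile}, $\Psi_-\le\beta_{P_K}(s)\le\Psi_+$, where
\[
\Psi_\pm:=b+\frac1{d^2}\sum_{i,j}\Gamma(W_{ij})\pm3\mu D .
\]
We have $|\E Z_{ij}-1|\le C_A\gamma\theta$ and $|Z_{ij}-1|\le h(2+h)\le C_A\theta\ell^2/\gamma^2$. Bounding the variances of the row and column sums gives $\E D\le C_A\theta\{\gamma+\ell^2/(\gamma^2\sqrt d)\}$. Recall that $\mu\theta\le A\eta$. By Lemma~\ref{lem:moments}, $\E\Psi_\pm$ is then within $C_A\eta\{\gamma+\ell^2/(\gamma^2\sqrt d)\}$ of $B(1)$ under prior $0$, and of $B(Z)$ under prior $1$. Fix $\gamma$ so that this error is below $\eta/40$ for large $d$, and so that $\E Z_{ij}\ge0.9$.

Changing one $Z_{ij}$ changes $\Psi_\pm$ by at most $C_A\eta\ell^2/d^2$. By McDiarmid's inequality and \eqref{eq:separation}, $\beta_{P_K}(s)\le\xi-\eta$ under prior $0$ and $\beta_{P_K}(s)>\xi+\eta$ under prior $1$, except with probability $\exp(-c_Ad^2/\ell^4)\le\delta^3$.

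\emph{Step 2: Poisson counts.} Put $n=\ell/(128eh^2)=\gamma^2/(128e\theta^2\ell)\ge c_A/\ell$. Given $W$, draw independent $N_{ij}\sim\Poi(nW_{ij})$. Fix a cell with $n':=na_{ij}\in(0,2n]$, and put $z_+=(1+h)^2$. Under $\Poi(n'z_+)$, the likelihood ratios of $\Poi(n'z)$ and $\Poi(n'z')$ have inner product $\exp\{n'(z-z_+)(z'-z_+)/z_+\}$. On $I$ we have $(z-z_+)^2/z_+\le16h^2$. Expand the exponential and cancel the matching moments. The squared $L^2$ distance between the two mixture likelihood ratios is at most
\[
4\sum_{j>\ell}\frac{(32nh^2)^j}{j!}\le4\sum_{j>\ell}4^{-j}\le4^{1-\ell}.
\]
So the two marginal laws of $N_{ij}$ are within total variation $2^{-\ell}$, which is trivial if $a_{ij}=0$. Both therefore dominate $(1-2^{-\ell})R_{ij}$ for some probability law $R_{ij}$. Let $R=\bigotimes R_{ij}$. For either prior, the law $\mathbb Q_\iota$ of the count matrix satisfies
\begin{equation}\label{eq:common}
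R\le\exp(2^{1-\ell}d^2)\,\mathbb Q_\iota\le\delta^{-1/5}\,\mathbb Q_\iota .
\end{equation}

\emph{Step 3: simulation.} Suppose that $m\le Tnd^2/(800\mu)$. Generate a two-sided stationary clock path and all non-inherited labels, neither of which involves $K$. For each $i$, list $N_{ij}$ copies of each $j$ in uniformly random order. Whenever an inherited sojourn meets $[1,m]$ and has source label $i$, give it the next entry of list $i$. The simulation \emph{succeeds} if no list runs out.

Given $W$ and the list lengths, list $i$ is i.i.d.\ from $K(i,\cdot)$. Extending the lists by further independent draws yields a stationary path of $P_K$, which equals the simulated path on success. So, if an estimator has risk at most $\delta$, then under prior $\iota$ the event
\[
E_\iota:=\{\text{the simulation succeeds and the induced test rejects }\iota\}
\]
has probability at most $\delta+\delta^3$.

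\emph{Step 4: success under $R$.} Under prior $0$, Hoeffding's inequality gives $\Prob(\sum_jW_{ij}<d/2)\le\exp(-c_Ad/\ell^4)$. Also $\Prob\{\Poi(nd/2)<nd/4\}\le e^{-nd/16}$. Applying the domination of Step 2 to a single row, the $R$-probability that some list is shorter than $nd/4$ is at most
\[
2d\exp(2^{1-\ell}d-c_Ad/\ell^4)\le0.01 .
\]
By Markov's inequality, with probability at least $0.98$, at most $1+nd^2/16\le nd^2/8$ inherited sojourns meet $[1,m]$. Their source labels are independent and uniform. By Chernoff's bound, some list is then used more than $nd/4$ times with probability at most $de^{-nd/24}\le0.01$. So the simulation succeeds with probability at least $0.96$ under $R$. But success is $E_0\cup E_1$, and \eqref{eq:common} bounds its probability by $2\delta^{-1/5}(\delta+\delta^3)<0.75$.

This contradiction shows that $m>Tnd^2/(800\mu)\ge c_ATd^2/(\mu\theta^2\ell)$. Substituting $\theta\le A\eta/\mu$ completes the proof.
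\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:register}]
Let $S_t$ count the shifts in $t$ steps. If $q=1$, then $S_s=k$. Otherwise Chernoff's bounds give $\Prob(S_s<k)\le e^{-k/144}\le\xi^3$ and $\Prob(S_s>5k/4)\le e^{-k/216}\le\xi^2$. In both cases $qs\le2k$ and $s\ge T/6$. During a sojourn in $\sL$ or $\sR$, the defining letter advances at every shift. Such a sojourn therefore ends within $k-1$ shifts.

\emph{Clock conditions.} Run two copies with the same shift times and new letters. The clocks agree after $k$ shifts. After $3k$ shifts, any current labelled sojourn, and its source if it is inherited, began after the clocks met. So the labels can be coupled to agree too, and $\dm(3s)\le3\xi^3\le1/4$. A hand-over has probability at most $kp\cdot qp\le\mu/T$. An inherited sojourn has mean length at most $k/q$, so inherited times have probability at most $k^2p^2\le\mu$.

\emph{Signal.} Suppose that $k\le S_s\le5k/4$, which has probability at least $1/2$. The event $\mathcal H$ occurs if the initial word has a single non-zero letter $\mathsf l$, in a cell $i\le k/4$, and the only non-zero new letter is an $\mathsf r$, at a shift $j\in(k/2,3k/4]$. Since $p\le1/(8k)$,
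\[
w\ge\tfrac12(k/4)^2p^2(1-2p)^{9k/4}\ge\tfrac7{512}k^2p^2\ge\mu/900 .
\]

\emph{Residual dependence.} Let every row of $K$ be $U_d$. Given $S_s\ge k$, the states at times $0$ and $s$ are independent and stationary. Hence $b+\Gamma(1)=\beta_{P_K}(s)\le\xi^3$ and $\sum|u_{yy'}|\le2\xi^3$. The latter gives the bound on $\Gamma$.

\emph{Support.} The state count follows from $|\sL|+|\sR|\le k^2$. Now let $p=k^{-5/2}$. By Cauchy--Schwarz over the labels, it suffices to bound the effective support of the clock by $C$. Given $S_t=j<k$, the pair $(Y_0,Y_t)$ encodes an i.i.d.\ word of length $k+j$. Given $S_t\ge k$, it is such a word of length $2k$. In each case the square roots of the probabilities of the non-zero words sum to at most $(1+2\sqrt p)^{2k}-1\le Ck^{-1/4}$. Treating the all-zero pair separately,
\[
\sum_{y,y'}\sqrt{\Prob(Y_0=y,Y_t=y')}\le1+Ck^{-1/4}\Big(1+\sum_{j<k}\sqrt{\Prob(S_t=j)}\Big).
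\]
If $qt\le2k$, Cauchy--Schwarz with weights $1+(j-qt)^2/k$ bounds the last sum by $Ck^{1/4}$. If $qt>2k$, that sum is at most $\{k\Prob(S_t<k)\}^{1/2}\le(ke^{-k/4})^{1/2}\le C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reset}]
Write $q=t/s$ with $1\le t\le t_\star:=2\log(6/\xi_\star)$. Let $\kappa=1-q(1-\lambda)$ be the one-step probability of remaining in a labelled region. Take $T_0$ so large that $q\le1/2$ and $\kappa^s\ge0.999\,e^{-t(1-\lambda)}$. Directly from the definitions,
\[
u_{\sL\sR}=-\lambda^2(1-q)^s,\qquad w=v_{\sL\sR}=\lambda^2t\kappa^{s-1}\ge c\lambda^2 .
\]
So $\Gamma$ has the stated form, with $\tau=1+(1-q)^s/(t\kappa^{s-1})\in[1,2]$.

\emph{Clock conditions.} Couple two copies through the same redraws, grouped in consecutive pairs. The copies merge if a pair begins with $\sO$ or equals $(\sR,\sL)$. This has probability $(1-\lambda)^2\ge1/4$. The mean coupling time is at most $8s$, so $\tmix\le32s\le T$. A hand-over has probability $q\lambda^2\le C\lambda^2/T$. Inherited times have probability $q\lambda^2/(1-\kappa)\le2\lambda^2$.

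\emph{Calibration.} As $\Gamma(1)=0$, we have $b=\beta_{P_K}(s)$ for the matrix $K$ with uniform rows. This is at most the clock's own coefficient plus the probability that one labelled sojourn covers $[0,s]$. Thus $b\le6\lambda\kappa^s$. The labelled diagonal entries of $Q^{(s)}-\pi\otimes\pi$ give
\[
b\ge2\lambda\kappa^s(1-1/d)+2\lambda(1-\lambda)(1-q)^s/d .
\]
For $\lambda=1/2$ all other entries are negative, so equality holds and $b\le\kappa^s$. These bounds give $b\ge\xi$ at $t=1$, and $b\le\lambda\xi_\star\le\xi/2$ at $t=t_\star$. By continuity, some $t$ gives $b=\xi-\frac{21}{20}\eta$. Write $b=x\xi$, where $x\in[0.7375,1]$.

If $\xi\le\xi_\star$, then $w\ge\lambda b/6\ge9\xi^2$. If $\xi>\xi_\star$, then $w\ge tb/4$ and $b\ge e^{-t/2}/1.01$. Since $\xi\le1/4$,
\[
w\ge\frac{x\xi}2\log\frac4{1.01\,x}\ge0.6\,\xi ,
\]
because the middle expression increases in $x$ on $[0.7375,1]$.

\emph{Support.} At any lag, split the pair law into four parts. The pair $(\sO,\sO)$ is one cell. A common labelled sojourn has mass at most $2\lambda$ on $2d$ cells. Exactly one labelled state has mass at most $4\lambda$ on $4d$ cells. Two different labelled sojourns require a redraw, and so have mass at most $4\lambda^2$ on $4d^2$ cells. By Cauchy--Schwarz the square roots sum to at most $1+6\sqrt{\lambda d}+4\lambda d$.
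\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:variance}]
Put $q=Q^{(s)}(x,y)$ and $I_t=\mathbf 1\{X_t=x,X_{t+s}=y\}$. For $0\le t\le s$,
\[
\E I_0I_t=\pi(x)\,G\,P^t(y,y),\qquad G:=P^t(x,x)P^{s-t}(x,y)\le P^s(x,y).
\]
Since $P^t(y,y)\le P^s(x,y)+2\dm(t)$, we get $\E I_0I_t\le q\{G+2\dm(t)\}$. Also
\[
G\le\pi(x)P^{s-t}(x,y)+\dm(t)\le q+2\dm(s-t)+\dm(t).
\]
The covariance is thus at most $q\{3\dm(t)+2\dm(s-t)\}$. For $t>s$ we have $\E I_0I_t=qP^{t-s}(y,x)P^s(x,y)\le q^2+q\,\dm(t-s)$. By \eqref{eq:decay}, these covariance bounds sum to at most $12Tq$ over $t\ge0$. The variance is at most $2/n$ times that sum.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:overlap}]
Write $\omega(q)=\min\{q,\sqrt q/\ell\}$. Take $N$ and $\mathsf m_u$ from Lemma~\ref{lem:signed}, and set
\[
F_0(u,v):=\iint\min\{x,y\}\,\mathsf m_u(dx)\,\mathsf m_v(dy).
\]
This is $C^\ell$-Lipschitz in each coordinate and vanishes at $u=0$. Its mean is the same integral against the mean measures. For $r>0$,
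\[
|\min\{x,y\}-\min\{q,r\}|\le|x-q|+\min\{1,q/r\}\,|y-r| ,
\]
and $\min\{1,q/r\}\,\omega(r)\le\omega(q)$. So Lemma~\ref{lem:signed} gives $|\E F_0-\min\{q,r\}|\le C\omega(q)$. The same bound is trivial for $r=0$.

It remains to find a $C^\ell$-Lipschitz $S$ with $S(0)=0$ and $c\,\omega(q)\le\E S(U)\le3\sqrt q/\ell$. Then $F(u,v)=F_0(u,v)+CS(u)$ has the required properties. For $x=\sin^2\phi$ with $\phi\in[0,\pi/2]$, let
\[
p(x):=\frac1\ell\sum_{j=1}^\ell\frac{\sin^2(j\phi)}{j^2}=\sum_{j=1}^\ell p_jx^j .
\]
The bound $\sin^2(j\phi)\le\min\{1,j^2x\}$ gives $p(x)\le2\sqrt x/\ell\le1$, so $|p_j|\le7^\ell$ by \eqref{eq:coeff}. Keeping only the terms with $j\phi\le\pi/2$ gives $p(x)\ge c\,\omega(x)$. Put
\[
S(u):=\sum_{j=1}^\ell p_j\prod_{i\le j}\min\{u_i,1\}+\frac1\ell\min\{u_1,\sqrt{u_1}\}.
\]
Its mean is $p(x)+\E\min\{U_1,\sqrt{U_1}\}/\ell$ with $x=\E\min\{U_1,1\}\le q$. This gives the upper bound. For the lower bound we use $\min\{y,1\}\ge y-y^2/4$ and $\E U_1^2\le q+q^2$. If $q\le1$, these give $x\ge q/2$. If $q\ge1$, they give
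\[
\E\min\{U_1,\sqrt{U_1}\}\ge\sqrt q\;\E\min\{U_1/q,1\}\ge\sqrt q/2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:concentration}]
Reveal the observations in blocks of length $T$. Given two values of the current block, couple the continuations within its segment so that they meet with conditional probability at least $1/2$ at the end of each later block, and then stay together. Take the later segments to be identical. The expected number of differing observations is at most $T+2T$. Each of the $m_0/T$ martingale increments thus has conditional range at most $3T\Delta$, and the Azuma--Hoeffding inequality applies.
\end{proof}

\section{Supporting Lemmas}

We use three classical facts \citep[Chapters~4 and~7]{DL}.
\begin{itemize}
\item \emph{Bernstein's inequality.} A polynomial of degree at most $n$ bounded by $1$ on $[-h,h]$ has $|p'(x)|\le n/\sqrt{h^2-x^2}$ for $|x|<h$.
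\item \emph{Coefficients.} By Bernstein's growth lemma, a polynomial $\sum_jp_jx^j$ of degree at most $\ell$ bounded by $1$ on $[0,1]$ is bounded by $7^\ell$ on the unit circle. Hence
\begin{equation}\label{eq:coeff}
|p_j|\le7^\ell .
\end{equation}
\item \emph{Jackson's kernel.} The probability density proportional to $(\sin n\vartheta/\sin\vartheta)^4$ on $[-\pi/2,\pi/2]$ is an even trigonometric polynomial of degree $2n-2$ in $2\vartheta$. Its second moment is at most $C/n^2$.
\end{itemize}
As above, $\omega(q)=\min\{q,\sqrt q/\ell\}$. The division by $z-1$ in the next proof is a version of the change of measure in \citet{WY}.

\begin{lemma}[Moment matching by small contamination]\label{lem:moments}
Let $Z\ge0$ have mean one, with $|\sqrt Z-1|\le\theta$ and $0<\theta\le A$. Let $\ell\ge1$, $0<\gamma\le1/16$ and $h=\theta\ell/\gamma$. There are laws $\nu_0,\nu_1$ on $I:=\{y^2:|y-1|\le h\}$ with equal moments up to order $\ell$ such that, for every $1$-Lipschitz $\psi$,
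\[
\Big|\int\psi\,d\nu_0-\psi(1)\Big|+\Big|\int\psi\,d\nu_1-\E\psi(Z)\Big|\le C_A\gamma\theta .
\]
\end{lemma}

\begin{proof}
Let $I_0=\{y^2:|y-1|\le\theta\}$ and $I'=\{z\in I:|z-1|\ge\theta\}$. Then $I=I_0\cup I'$, and both sets contain $(1+\theta)^2$. Let $r$ be a polynomial of degree below $\ell$. Bernstein's inequality, applied to $y\mapsto r(y^2)$, bounds the oscillation of $r$ on $I_0$ by $8\gamma\sup_I|r|$. Hence $\sup_I|r|\le2\sup_{I'}|r|$, and
\[
|\E(Z-1)r(Z)|=|\E(Z-1)\{r(Z)-r(1)\}|\le16(2+A)\gamma\theta\sup_{I'}|r| .
\]
By the Hahn--Banach and Riesz theorems, there is a signed measure $\sigma$ on $I'$ with $\|\sigma\|\le C_A\gamma\theta$ and $\E(Z-1)r(Z)=\int r\,d\sigma$ for all such $r$. Put
\[
\rho:=\int\frac{\delta_z-\delta_1}{z-1}\,\sigma(dz).
\]
Its positive and negative parts $\rho_\pm$ have a common mass $\zeta\le\|\sigma\|/\theta$, and $\int|z-1|\,d|\rho|\le\|\sigma\|$. For a polynomial $p$ of degree at most $\ell$, the choice $r(z)=\{p(z)-p(1)\}/(z-1)$ shows that $\E p(Z)-p(1)=\int p\,d\rho$. So the laws
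\[
\nu_0:=\frac{\delta_1+\rho_+}{1+\zeta},\qquad \nu_1:=\frac{\mathrm{Law}(Z)+\rho_-}{1+\zeta}
\]
have equal moments up to order $\ell$. Normalising $\psi(1)=0$, each of the two errors is at most $\|\sigma\|+\zeta(2+A)\theta$.
\end{proof}

\begin{lemma}[Polynomial kernel]\label{lem:kernel}
For $\ell\ge3$ there are signed measures $\mathsf k_1,\dots,\mathsf k_\ell$ on $[0,1]$, each of total mass zero, with $\sum_j\|\mathsf k_j\|\le14^\ell$ and the following property. For every $x\in[0,1]$, $\mathsf K_x:=\delta_0+\sum_jx^j\mathsf k_j$ is a probability measure, and $\int|y-x|\,\mathsf K_x(dy)\le C\omega(x)$.
\end{lemma}

\begin{proof}
Put $n=\lfloor\ell/3\rfloor$ and $x=\sin^2\phi$ with $\phi\in[0,\pi/2]$. Let $\Theta$ have Jackson's density, and let $\mathsf J_x$ be the law of $\sin^2(\phi+\Theta)$. This is a polynomial in $x$ of degree at most $2n-2$, and $\int|y-x|\,\mathsf J_x(dy)\le C(\sqrt x/n+1/n^2)$.

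The polynomial $f(x)=\{\sin n\phi/(n\sin\phi)\}^2$ has degree $n-1$ and values in $[0,1]$. It satisfies $xf(x)\le1/n^2$. It also satisfies $1-f(x)\le Cn^2x$, because the ratio in braces is an average of terms $\cos j\phi$ with $|j|<n$. Set $\mathsf K_x=(1-f(x))\mathsf J_x+f(x)\delta_0$. The moment bound follows by treating $x\le1/n^2$ and $x>1/n^2$ separately. Applying \eqref{eq:coeff} to $x\mapsto\int\psi\,d\mathsf K_x$ with $|\psi|\le1$ gives $\|\mathsf k_j\|\le7^\ell$.
\end{proof}

\begin{lemma}[Estimating a point mass]\label{lem:signed}
For $\ell\ge3$ there are $N\in[\ell,C\ell]$ and signed measures $\mathsf m_u$ on $[0,\infty)$, indexed by $u\in[0,\infty)^N$, with the following properties.
\begin{enumerate}
\item[(i)] Each $\mathsf m_u$ has total mass one, $\|\mathsf m_u\|\le C^\ell$, and $\mathsf m_0=\delta_0$.
\item[(ii)] For $1$-Lipschitz $\psi$, the map $u\mapsto\int\psi\,d\mathsf m_u$ is $C^\ell$-Lipschitz in each coordinate.
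\item[(iii)] If $U$ has i.i.d.\ nonnegative entries with $\Var U_1\le\E U_1=q$, then $\bar{\mathsf m}:=\E\mathsf m_U$ satisfies $\|\bar{\mathsf m}\|\le C$ and $\int|y-q|\,d|\bar{\mathsf m}|(y)\le C\omega(q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $N=\ell+2n-1$, where $n$ is a large universal multiple of $\ell$. Let $\hat q$ be the median of the last $2n-1$ coordinates of $u$. Define
\[
h=50\sqrt{1+\hat q},\qquad\alpha=(\hat q-h/2)_+,\qquad x_i=(u_i-\alpha)/h\quad(i\le\ell),
\]
\[
W=\prod_{i\le\ell}(1+|x_i|),\qquad M=168^\ell,\qquad\chi=\min\{1,M/W\}.
\]
Let $\tilde{\mathsf k}_j$ be the image of $\mathsf k_j$ under $y\mapsto\alpha+hy$, and set
\[
\rho:=\sum_{j=1}^\ell x_1\cdots x_j\,\tilde{\mathsf k}_j,\qquad \mathsf m_u:=\delta_\alpha+\chi\rho .
\]
Then $\|\mathsf m_u\|\le1+14^\ell M$, and (i) follows.

\emph{Proof of (ii).} Write $\int\psi\,d\mathsf m_u=\psi(\alpha)+\sum_j\Pi_jG_j$, with $\Pi_j=\chi x_1\cdots x_j$ and $G_j=\int\psi\,d\tilde{\mathsf k}_j$. Both $\alpha$ and $h$ are $25$-Lipschitz in $\hat q$, so $G_j$ is $50\|\mathsf k_j\|$-Lipschitz in $\hat q$. Since $\mathsf k_j$ has mass zero, $|G_j|\le h\|\mathsf k_j\|$. We have $|\Pi_j|\le M$ and, almost everywhere,
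\[
\Big|\frac{\partial\Pi_j}{\partial x_i}\Big|\le\frac{2M}{1+|x_i|},\qquad
\frac{\partial x_i}{\partial u_i}=\frac1h,\qquad
\Big|\frac{\partial x_i}{\partial\hat q}\Big|\le\frac{25(1+|x_i|)}h .
\]
The derivatives in $u_1,\dots,u_\ell$ and $\hat q$ are thus at most $C\ell\,14^\ell M$. The median is $1$-Lipschitz in each coordinate, which proves (ii).

\emph{Proof of (iii).} The case $q=0$ is trivial. Put $q_1=\min\{1,q\}$ and $\Delta=|\sqrt{\hat q}-\sqrt q|$, and note that $2^{-\ell}q_1\sqrt{1+q}\le2\omega(q)$. We have $\E(\sqrt{U_1}-\sqrt q)^2\le\min\{\Var U_1/q,\,2q\}\le2q_1$. If $\Delta>z$, then at least $n$ of the last $2n-1$ entries have $|\sqrt{U_i}-\sqrt q|>z$. Hence, for $z\ge4$,
\begin{equation}\label{eq:median}
\Prob(\Delta>z)\le4^n(2q_1/z^2)^n\le q_12^{-n}(4/z)^4 .
\end{equation}
Next, $|q-\hat q|\le(2\Delta+\Delta^2)\sqrt{1+\hat q}$, and $\sqrt{1+q}$ and $\sqrt{1+\hat q}$ are within a factor $1+\Delta$ of each other. The interval $[\alpha,\alpha+h]$ contains $\hat q$ and the support of $\mathsf m_U$. That support is therefore within $C(1+\Delta)^3\sqrt{1+q}$ of $q$. By \eqref{eq:median}, if $n/\ell$ is large enough, the event $\{\Delta>4\}$ contributes at most $C$ to $\|\bar{\mathsf m}\|$ and at most $C\omega(q)$ to the integral.

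Now condition on a value of $\hat q$ with $\Delta\le4$. Then $|q-\hat q|\le h/2$, so the $x_i$ are i.i.d.\ with mean $\bar x=(q-\alpha)/h\in[0,1]$. Their variance is at most $q/h^2\le1$. The conditional mean of $\delta_\alpha+\rho$ is the image of the probability measure $\mathsf K_{\bar x}$. Its mean distance from $q$ is at most $Ch\,\omega(\bar x)$. This is at most $C\omega(q)$, because $h\bar x\le\min\{q,h\}$ and $h\le250\sqrt{1+q}$.

It remains to bound $(1-\chi)\rho$. We have $\E(1+|x_i|)^2\le6$ and $\E(|x_1|+x_1^2)\le4q_1$. For $q\le1$, the latter holds because $\hat q\le25$ forces $\alpha=0$. Since $1-\chi\le W/M$ and $\|\rho\|\le14^\ell|x_1|\prod_{i=2}^\ell(1+|x_i|)$,
\[
\E\big[(1-\chi)\|\rho\|\ \big|\ \hat q\big]\le14^\ell M^{-1}\cdot4q_1\cdot6^{\ell-1}\le2^{-\ell}q_1 .
\]
This remainder is supported within $C\sqrt{1+q}$ of $q$. It therefore also contributes at most $C$ to the norm and at most $C\omega(q)$ to the integral.
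\end{proof}

\end{document}
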